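# LEARNING FROM PARTIALLY CORRECTED LABELS: THE STATISTICAL GUARANTEES FROM ONE REPLACEMENT LEMMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In learning from partially corrected labels (PCL), a correction model is fitted on $n_{\mathrm e}$ reviewed examples and used to relabel a pool of size $N$. The main guarantee for this procedure has one error term for each sample size. Its existing proof invokes symmetrization, contraction, bounded differences, asymptotic likelihood theory, and Pinsker's inequality. We obtain both terms from one elementary lemma, which replaces observations by symmetric noise one at a time. Random signs give the pool term. Gaussian noise reduces the correction term to maximizing a quadratic, giving the rate $\sqrt{d/n_{\mathrm e}}$ for regular $d$-dimensional models. The proof is self-contained and halves the coefficient of the correction error. One clause of the original statement, on misspecification, is false as written. We give a counterexample and prove the corrected clause.

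## 1 INTRODUCTION

Reviewing a noisy label produces a record of both the label and its correction. Anonymous (2026) formalizes learning from such records as PCL. Theorem 3 of that paper identifies the law of the clean label given the instance and its noisy label. Theorem 4, the main quantitative result, bounds the risk of a predictor trained with an estimate of this law. For maximum likelihood over a well-specified regular model of dimension $d$, the excess risk is $O(\sqrt{d/n_{\mathrm e}}+\sqrt{\mathrm{Comp}(\mathcal F)/N})$.

The two terms come from separate theories. The pool term uses the Rademacher generalization bound and the contraction principle (Bartlett & Mendelson, 2002). The correction term is referred to asymptotic likelihood theory, whose general rate theorem rests on chaining and peeling (van der Vaart, 1998). A preprint of the same title (Yin et al., 2026) assumes the correction rate instead. This raises a question: *can one elementary argument prove both terms?*

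We show that it can. Each term is controlled by the supremum of a centered sum, and a three-line inequality replaces one summand by symmetric noise. Repeating the replacement produces a supermartingale, which bounds the mean and the tail together. Beyond basic probability, we use only Hoeffding's lemma for one bounded variable, and we include its proof. The gain in simplicity is in the whole argument, counting the results that the original proof cites.

Two qualifications are needed. The original proof assumes standard regularity conditions without listing them, so we state a condition and verify that the standard ones imply it. Also, the claimed approximation term under misspecification, the $L^1$ distance to the model, must be replaced by the $L^1$ error of the Kullback–Leibler (KL) projection. Yin et al. (2026) use this latter form, and we show that the former fails.

## 2 Guarantees for Partially Corrected Labels

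We fix the setting, recall identification, and state the learning guarantee together with the lemma behind it. We then discuss regularity and misspecification.

### 2.1 Setting and Notation

Let $X$ be an instance, $Y\in\mathcal Y=\{1,\dots,K\}$ its clean label, and $\tilde Y$ its noisy label. Write $Z=(X,\tilde Y)$. The learner sees $Z$ and a review indicator $O\in\{0,1\}$, and sees $Y$ when $O=1$. The *correction posterior* is $g_y(z)=\mathbb P(Y=y\mid Z=z)$, and the review propensity is $\pi(z)=\mathbb P(O=1\mid Z=z)$. Further, put $\eta_y(x)=\mathbb P(Y=y\mid X=x)$, $\mu_j(x)=\mathbb P(\tilde Y=j\mid X=x)$, and $T_{yj}(x)=\mathbb P(\tilde Y=j\mid Y=y,X=x)$. The clean risk is $R(f)=\mathbb E\,\ell(f(X),Y)$.

**Assumption 1** (Review mechanism)**.** *Almost surely:*

(i) Edits at random (EAR): $\mathbb P(O=1\mid Z,Y)=\pi(Z)$.

(ii) Coverage: $\pi(Z)\ge\pi_{\min}>0$.

We adopt the usual measurability conventions. Estimators exist and are measurable, and the loss class of the predictor family $\mathcal F$ has a countable subclass that is sequentially dense under pointwise convergence.

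### 2.2 Identification

**Theorem 2** (Identification; Theorem 3 of Anonymous, 2026)**.** *Under EAR, $\mathbb P(Y=y\mid Z,O=1)=g_y(Z)$ almost surely on $\{\pi(Z)>0\}$. With coverage, the observed law determines $g$ almost everywhere. It also determines*

$$\eta_y(x)=\sum_jg_y(x,j)\mu_j(x),\qquad T_{yj}(x)=\frac{g_y(x,j)\mu_j(x)}{\eta_y(x)},\qquad R(f)=\mathbb E\sum_yg_y(Z)\ell(f(X),y),$$

*the second where $\eta_y(x)>0$, and the third for every measurable $f$ and bounded loss.*

This is the classical missing-at-random calculation. It is included in Appendix A.1 for completeness, with no claim of novelty.

### 2.3 Learning by Replacement

For a map $q$ from values of $Z$ to probability vectors on $\mathcal Y$, and an i.i.d. pool $Z_1,\dots,Z_N$, define

$$\mathcal E(q)=\mathbb E_Z\|q(Z)-g(Z)\|_1,\qquad \hat R_q(f)=\frac1N\sum_{i=1}^N\sum_yq_y(Z_i)\ell(f(X_i),y).$$

Given an estimate $\hat g$, PCL returns $\hat f\in\arg\min_{f\in\mathcal F}\hat R_{\hat g}(f)$. With independent fair signs $\epsilon_i$, set

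$$\mathfrak r_N=\sum_y\mathfrak R_N(\ell_y\circ\mathcal F)=\sum_y\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\epsilon_i\,\ell(f(X_i),y).$$

Defining Rademacher complexity with absolute values would only enlarge $\mathfrak r_N$.

For the parametric statement, let $\mathcal G=\{q^\theta:\theta\in\Theta\subseteq\mathbb R^d\}$, $W=(Z,Y)$, and $m_\theta(W)=\log q^\theta_Y(Z)$. Write $Ph=\mathbb Eh(W)$ and $\|u\|_A^2=u^\top Au$. Let $\theta^\star$ maximize $Pm_\theta$. Then $g^\star=q^{\theta^\star}$ is the KL projection of $g$, and $g^\star=g$ almost everywhere if the model is well specified.

**Assumption 3** (Regular correction model)**.** *There are a measurable set $U\subseteq\Theta$ containing $\theta^\star$, a constant $\kappa>0$, and positive semidefinite matrices $M(w)$ with finite, positive definite mean $\Sigma=\mathbb EM(W)$, such that $m_{\theta^\star}$ is integrable and:*

(i) Lipschitz log-likelihood: *almost surely, $|m_\theta(W)-m_{\theta'}(W)|\le\|\theta-\theta'\|_{M(W)}$ for all $\theta,\theta'\in U$.*

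(ii) Quadratic growth: *$P(m_{\theta^\star}-m_\theta)\ge\|\theta-\theta^\star\|_\Sigma^2/\kappa$ for all $\theta\in U$.*

**Theorem 4** (Learning guarantee)**.** *Suppose $0\le\ell\le\bar\ell$ and $\hat g$ is independent of the pool.*

(i) *For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}|\hat R_{\hat g}(f)-R(f)|\le\frac{\bar\ell}2\,\mathcal E(\hat g)+2\mathfrak r_N+\bar\ell\sqrt{\frac{\log(2/\delta)}{2N}},\tag{1}$$

*and $R(\hat f)-\inf_{\mathcal F}R$ is at most twice the right-hand side. Moreover,*

$$\mathbb E[R(\hat f)\mid\hat g]-\inf_{\mathcal F}R\le\bar\ell\,\mathcal E(\hat g)+2\mathfrak r_N.\tag{2}$$

(ii) *Let $\hat g=q^{\hat\theta}$ be a conditional maximum likelihood estimate (MLE) from $n_{\mathrm e}$ corrections, collected under EAR with constant positive propensity. Under Assumption 3, conditionally on $n_{\mathrm e}\ge1$,*

$$\mathbb E\Big[\big(\mathcal E(\hat g)-\mathcal E(g^\star)\big)_+\,\mathbf 1\{\hat\theta\in U\}\Big]\le6\kappa\sqrt{\frac d{n_{\mathrm e}}},\tag{3}$$

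*and hence*

$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\le\bar\ell\Big(\mathcal E(g^\star)+6\kappa\sqrt{\frac d{n_{\mathrm e}}}+2\,\mathbb P(\hat\theta\notin U)\Big)+2\mathfrak r_N.\tag{4}$$

The proof is in Appendix A.3. Eq. 1 is the original inequality with $\bar\ell/2$ in place of $\bar\ell$ in its first term. Each part of the theorem is an application of the next lemma, in which $W$ may be any random element.

**Lemma 5** (Replacement)**.** *Let $h_t(W)$ and $B_t$ be jointly defined integrable variables indexed by a countable set. Suppose that the process $B$ has the same law as $-B$, and that for all $s,t$,*

$$|h_s(W)-h_t(W)|\le\mathbb E\big[\,|B_s-B_t|\ \big|\ W\big]\quad\text{almost surely}.\tag{5}$$

*Take mutually independent copies $W_1,\dots,W_n$ of $W$ and $B^1,\dots,B^n$ of $B$. For a real function $c$ of the index, put*

$$S=\sup_t\Big\{c(t)+\sum_{i=1}^n\big(h_t(W_i)-Ph_t\big)\Big\},\qquad v=\mathbb E\sup_t\Big\{c(t)+2\sum_{i=1}^nB^i_t\Big\}.$$

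*Then $\mathbb ES\le v$. If all $h_t$ take values in an interval of length $b>0$, then also $\mathbb P(S>v+r)\le e^{-2r^2/(nb^2)}$ for $r>0$.*

Appendix A.2 gives the proof. The idea is to pair the maximizing index with an independent copy of itself. This turns the centering term $Ph_t$ into a second value of $h$ at the same observation, so that Eq. 5 applies directly.

### 2.4 Regularity and Misspecification

The next result is not used to prove Theorem 4. It checks that Assumption 3 asks for no more than the usual likelihood theory does.

**Proposition 6** (Standard conditions suffice)**.** *Let $\theta^\star$ be interior to $\Theta$, with $m_{\theta^\star}$ integrable. Suppose $|m_\theta-m_{\theta'}|\le L\|\theta-\theta'\|$ on a neighborhood of $\theta^\star$, where $PL^2<\infty$.*

(i) *Assumption 3 holds on a closed ball $U$ about $\theta^\star$ if $Pm_\theta$ has a second-order expansion at $\theta^\star$ with nonsingular Hessian. The same is true if the model is well specified and differentiable in quadratic mean at $\theta^\star$, with nonsingular Fisher information $J$.*

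(ii) *If the model is well specified, $m_\theta$ is almost surely continuously differentiable on the neighborhood, and $J$ is nonsingular, then Assumption 3 holds on such a ball with $\kappa=9$.*

(iii) *For these balls, $\mathbb P(\hat\theta\notin U)=O(1/n_{\mathrm e})$ if $\Theta$ is convex and $m_\theta$ is concave in $\theta$. The same is true if $\Theta$ is compact, the Lipschitz bound holds throughout $\Theta$, and $\theta^\star$ is the only maximizer of $Pm_\theta$.*

The verification is in Appendix A.4. Together with consistency of $\hat\theta$, the conditions in (i) cover the hypotheses of van der Vaart (1998, Theorems 5.23 and 5.39).

For a well-specified model with $\mathfrak r_N=O(\sqrt{\mathrm{Comp}(\mathcal F)/N})$, Eqs. 2 and 3 now give the original rates,

$$\mathcal E(\hat g)=O\big(\sqrt{d/n_{\mathrm e}}\big),\qquad R(\hat f)-\inf_{\mathcal F}R=O\big(\sqrt{d/n_{\mathrm e}}+\sqrt{\mathrm{Comp}(\mathcal F)/N}\big).$$

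They hold in probability whenever $\hat\theta$ is consistent, and in expectation under (iii). As in the original, the constants may depend on the model. Under (ii), the leading constant in Eq. 3 is universal.

Under misspecification, Eq. 4 contains $\mathcal E(g^\star)$. The smaller quantity $\inf_{q\in\mathcal G}\mathcal E(q)$ in the original statement cannot replace it, even with a multiplier depending on $\mathcal G$, $\mathcal F$, and $\ell$.

**Proposition 7** (Distance to the model does not control the MLE)**.** *There are a fixed one-parameter logistic model $\mathcal G$ and a fixed pair of classifiers $\mathcal F$ with the following property under 0-1 loss. For each $a\in(0,1/4)$, some distribution satisfying Assumption 3 has $\inf_{\mathcal G}\mathcal E\le2a$, while almost surely, for all large $n_{\mathrm e}$ and every $N$,*

$$R(\hat f)-\inf_{\mathcal F}R=(1-3a)/2.$$

The example, given in Appendix A.5, uses only two instances.

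## 3 Related work

**Partial corrections and surrogate labels.** The setting and the target statements are from Anonymous (2026) and Yin et al. (2026). Identification belongs to the theory of double sampling and missing data (Tenenbein, 1970; Rubin, 1976). Xia & Wainwright (2024) analyze a closely related two-stage procedure with general helper covariates, including noisy labels. Their bounds use localized complexities and also separate an oracle error from an imputation error.

**Contraction and concentration.** The closest argument to Lemma 5 is the vector-contraction proof of Maurer (2016, Lemma 7), which extends that of Meir & Zhang (2003). From it we take the replacement of one summand at a time, the comparison of increments through a first absolute moment, and the last line of Eq. 6 below. Maurer starts from a Rademacher sum, so applying his result requires separate symmetrization and concentration theorems. Lemma 5 starts from the centered sample and does all three jobs in one induction. Its exponential step is the usual martingale argument (Hoeffding, 1963; McDiarmid, 1989). Filling in unseen observations with noise is known in online learning as random playout (Rakhlin et al., 2012).

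**Likelihood rates.** The textbook rate for Lipschitz criteria combines an entropy bound with peeling (van der Vaart, 1998, Theorem 5.52 and Corollary 5.53). Localizing by a negative quadratic is the offset method of Liang et al. (2015), which Kanade et al. (2022) combine with contraction. Gaussian comparison for Lipschitz classes appears in Bartlett & Mendelson (2002), through Slepian's inequality. Our contribution is to combine these ideas so that one short lemma gives both halves of the PCL guarantee. The arguments for Proposition 6 are standard. The fragility of the MLE under misspecification is also well known, and Baraud & Birgé (2018) give robust alternatives for conditional distributions.

## 4 Conclusion

Both sample sizes in the PCL guarantee can be handled by the same replacement step. Replacing the pool by random signs gives the Rademacher term, and replacing the corrections by a linear process gives the parametric rate. Under misspecification, the same proof yields the error of the KL projection, which cannot in general be improved to the $L^1$ distance to the model.

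## A Proofs

### A.1 Proof of Theorem 2

*Proof.* EAR gives $\mathbb P(O=1,Y=y\mid Z)=\pi(Z)g_y(Z)$. Dividing by $\pi(Z)$ proves the first claim and, under coverage, expresses $g$ through observable quantities. Next,

$$g_y(x,j)\mu_j(x)=\mathbb P(Y=y,\tilde Y=j\mid X=x)=\eta_y(x)T_{yj}(x).$$

Summing over $j$, dividing by $\eta_y(x)$, and integrating the loss give the three formulas. □

### A.2 Proof of Lemma 5

*Proof.* We may assume that the index set is finite. The countable case follows by taking increasing finite subsets and using monotone convergence.

**One observation.** Fix a real function $a$ of the index. Let $s=s(W)$ maximize $a(t)+h_t(W)-Ph_t$, and let $s'$ be a copy of $s$ independent of $(W,B)$. Then $\mathbb Ea(s)=\mathbb Ea(s')$ and $\mathbb E[Ph_s]=\mathbb E[Ph_{s'}]=\mathbb Eh_{s'}(W)$. Therefore

$$\begin{aligned}\mathbb E\max_t\{a(t)+h_t(W)-Ph_t\}&=\mathbb E\Big[\tfrac{a(s)+a(s')}2+h_s(W)-h_{s'}(W)\Big]\\&\le\mathbb E\Big[\tfrac{a(s)+a(s')}2+|B_s-B_{s'}|\Big]\\&\le\tfrac12\mathbb E\max_t\{a(t)+2B_t\}+\tfrac12\mathbb E\max_t\{a(t)-2B_t\}.\end{aligned}\tag{6}$$

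The first inequality is Eq. 5, applied given $(W,s')$. The second holds pointwise, for either sign of $B_s-B_{s'}$. By symmetry of $B$, the last line equals $\mathbb E\max_t\{a(t)+2B_t\}$.

**All observations.** Define

$$V_k=\mathbb E\Big[\max_t\Big\{c(t)+\sum_{i\le k}\big(h_t(W_i)-Ph_t\big)+2\sum_{i>k}B^i_t\Big\}\ \Big|\ W_1,\dots,W_k\Big].$$

Thus $V_0=v$ and $V_n=S$. Condition on all summands except the $k$th, absorb them and $c$ into $a$, and apply Eq. 6. This gives $\mathbb E[V_k\mid W_1,\dots,W_{k-1}]\le V_{k-1}$, so $\mathbb ES\le v$.

For the tail, recall Hoeffding's lemma: if $D$ has mean at most zero and lies in an interval of length $b$, then $\mathbb Ee^{\lambda D}\le e^{\lambda^2b^2/8}$ for $\lambda\ge0$. Indeed, $\log\mathbb Ee^{\lambda D}$ has value zero and nonpositive slope at zero. Its second derivative is the variance of a law on the same interval, and so is at most $b^2/4$.

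Changing $W_k$ moves $V_k$ by at most $b$. Hoeffding's lemma therefore applies to each $V_k-V_{k-1}$ given the past, and $\mathbb Ee^{\lambda(S-v)}\le e^{n\lambda^2b^2/8}$. Markov's inequality with $\lambda=4r/(nb^2)$ finishes the proof. □

### A.3 Proof of Theorem 4

*Proof.* **Part (i): replacing the pool by signs.** Condition on $\hat g=q$. In Lemma 5, take $Z$ as the observation, $n=N$, $c=0$, and

$$h_f(Z)=\sum_yq_y(Z)\ell(f(X),y)\in[0,\bar\ell],\qquad B_f=\sum_y\epsilon_y\,\ell(f(X),y),$$

where the $\epsilon_y$ are fresh independent fair signs. For $u\in\mathbb R^K$ we have $u_y=\mathbb E[\epsilon_y\sum_j\epsilon_ju_j]$, so

$$\Big|\sum_yq_yu_y\Big|\le\max_y|u_y|\le\mathbb E\Big|\sum_j\epsilon_ju_j\Big|.$$

This verifies Eq. 5 for both $h$ and $-h$. Maximizing separately for each $y$ gives $v\le2N\mathfrak r_N$. By the lemma, each of the two suprema $\sup_f\pm(\hat R_q(f)-Ph_f)$ has mean at most $2\mathfrak r_N$. Each exceeds $2\mathfrak r_N+\bar\ell\sqrt{\log(2/\delta)/(2N)}$ with probability at most $\delta/2$.

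Since $\sum_y(q_y-g_y)=0$,

$$|Ph_f-R(f)|=\Big|\mathbb E\sum_y\big(q_y(Z)-g_y(Z)\big)\Big(\ell(f(X),y)-\frac{\bar\ell}2\Big)\Big|\le\frac{\bar\ell}2\,\mathcal E(q).$$

This proves Eq. 1. The excess-risk bound follows because $\hat R_q(\hat f)\le\hat R_q(f)$ for every $f$. That inequality and the bound on the mean also give $\mathbb E[Ph_{\hat f}]\le Ph_f+2\mathfrak r_N$, which yields Eq. 2.

**Part (ii): replacing the corrections by a linear process.** Under EAR with constant propensity, $O$ is independent of $W=(Z,Y)$. Given their number $n=n_{\mathrm e}$, the corrections are thus i.i.d. copies of $W$. Change coordinates affinely so that $\theta^\star=0$ and $\Sigma=I$. With an independent standard Gaussian vector $\gamma\in\mathbb R^d$, take

$$h_\theta=m_\theta-m_0,\qquad B_\theta=\tfrac32\langle\theta,M(W)^{1/2}\gamma\rangle,\qquad c(\theta)=-\frac{n\|\theta\|^2}{2\kappa},\qquad\theta\in U.$$

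By continuity, a countable dense subset of $U$ gives the same suprema. Eq. 5 follows from Assumption 3(i) and $\mathbb E|\gamma_1|\ge2/3$.

Here $2\sum_iB^i_\theta=\langle\theta,\xi\rangle$, where $\xi$ is a sum of $n$ independent centered vectors and $\mathbb E\|\xi\|^2=9n\operatorname{tr}\Sigma=9nd$. The lemma gives

$$\mathbb ES\le\mathbb E\sup_{\theta\in\mathbb R^d}\Big\{\langle\theta,\xi\rangle-\frac{n\|\theta\|^2}{2\kappa}\Big\}=\frac{\kappa\,\mathbb E\|\xi\|^2}{2n}=\frac{9\kappa d}2.$$

Taking $\theta=0$ shows that $S\ge0$. If $\hat\theta\in U$, then $\sum_ih_{\hat\theta}(W_i)\ge0$ and $-Ph_{\hat\theta}\ge\|\hat\theta\|^2/\kappa$, so $S\ge n\|\hat\theta\|^2/(2\kappa)$. Hence

$$\mathbb E\big[\|\hat\theta\|^2\,\mathbf 1\{\hat\theta\in U\}\big]\le9\kappa^2d/n.\tag{7}$$

**From parameters to posteriors.** For $p\ge0$ and $a,b>0$,

$$(p-b)_+\le(p-a)_++p\,|\log(b/a)|.$$

This is clear if $b\ge a$. If $r=b/a<1$, write $p-b=r(p-a)+(1-r)p$ and use $1-r\le-\log r$.

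Apply this with $(p,a,b)=(g_y,g^\star_y,q^\theta_y)$ for each $y$ with $g_y>0$. For these labels $a,b>0$ almost surely, because the log-likelihoods are finite. Sum over $y$, use $\|g-q\|_1=2\sum_y(g_y-q_y)_+$, and average over $Z$. For $\theta\in U$, we get

$$\mathcal E(q^\theta)\le\mathcal E(g^\star)+2P|h_\theta|\le\mathcal E(g^\star)+2\|\theta\|,$$

where the last step uses $Ph_\theta^2\le\theta^\top\Sigma\theta=\|\theta\|^2$. Eq. 7 and Cauchy–Schwarz now give Eq. 3. Finally, Eqs. 2 and 3 give Eq. 4, since $\mathcal E\le2$. □

### A.4 Proof of Proposition 6

*Proof.* Translate so that $\theta^\star=0$. Write $h_\theta=m_\theta-m_0$ and $D(\theta)=-Ph_\theta$.

**(i) Quadratic growth.** Take $M=(1+L^2)I$. It remains to bound $D(\theta)$ below by a positive multiple of $\|\theta\|^2$ near zero. In the first case, this follows from the expansion, since a nonsingular Hessian at an interior maximum is negative definite. In the second, $-\log x\ge2(1-\sqrt x)$ and differentiability in quadratic mean give

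$$D(\theta)\ge\mathbb E\sum_y\Big(\sqrt{q^\theta_y(Z)}-\sqrt{g_y(Z)}\Big)^2=\tfrac14\|\theta\|_J^2+o(\|\theta\|^2).$$

**(ii) A universal constant.** Let $\psi=\nabla m_0$, so that $J=P\psi\psi^\top$. Put $\omega=\sup_{\theta\in U}\|\nabla m_\theta-\psi\|\le2L$. By the mean value theorem, $M=2\psi\psi^\top+2\omega^2I$ satisfies Assumption 3(i). As the ball $U$ shrinks, $P\omega^2\to0$ by dominated convergence. Thus $2J\preceq\Sigma\preceq3J$ on every small enough ball.

Correct specification gives $Pe^{h_\theta}\le1$. Hence $D(\theta)\ge P(e^{h_\theta}-1-h_\theta)$, and this integrand is nonnegative. If $t_k\downarrow0$ and $u_k\to u$ with $\|u_k\|_J=1$, Fatou's lemma yields

$$\liminf_k D(t_ku_k)/t_k^2\ge\tfrac12P\langle\psi,u\rangle^2=\tfrac12.$$

By compactness of $\{\|u\|_J=1\}$, we have $D(\theta)\ge\|\theta\|_J^2/3\ge\|\theta\|_\Sigma^2/9$ on a small enough ball.

**(iii) Leaving the ball.** The proof of Eq. 7 used only that the estimate has likelihood at least that of $\theta^\star$. In the concave case, this also holds for the last point of $U$ on the segment from $\theta^\star$ to $\hat\theta$. That point lies on the boundary of $U$ whenever $\hat\theta\notin U$. Apply Eq. 7 to it and use Markov's inequality.

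In the compact case, $D$ is continuous and positive away from zero. Its local quadratic lower bound therefore extends to $\Theta$ with a smaller constant. Assumption 3 then holds on all of $\Theta$ with $M=(1+L^2)I$, and Eq. 7 with Markov's inequality again gives the claim. □

### A.5 Proof of Proposition 7

*Proof.* Use labels $\{0,1\}$, a constant noisy label, and uniform audits. Let $\mathcal F$ consist of the two constant classifiers. Let $q^\theta_1(x)=\sigma(\theta x)$ for $\theta\in[-2,2]$, where $\sigma(u)=1/(1+e^{-u})$. Choose

$$\mathbb P(X=1)=1-a,\quad g_1(1)=\tfrac34,\qquad\mathbb P(X=1/a)=a,\quad g_1(1/a)=0.$$

The parameter $\theta=\log3$ is exact at $x=1$, so $\inf_{\mathcal G}\mathcal E\le2a$.

The log-likelihood is smooth and Lipschitz in $\theta$, with negative second derivative. The derivative of $Pm_\theta$ at zero is

$$\mathbb E[X(Y-\tfrac12)]=\tfrac{1-a}4-\tfrac12<0.$$

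At $-2$ it is $(1-a)(\tfrac34-\sigma(-2))-\sigma(-2/a)>0$. Thus $\theta^\star$ is interior, and Assumption 3 holds by Proposition 6(i).

By the strong law of large numbers, the empirical derivative at zero is almost surely negative for all large $n_{\mathrm e}$. Concavity then forces $\hat\theta<0$. Consequently $\hat g_1<1/2$ at both instances, and $\hat f\equiv0$ for every pool. Its risk is $3(1-a)/4$, whereas the other classifier has risk $(1+3a)/4$. The difference is $(1-3a)/2$. □
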